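# Tight Slowdown Bounds for Adaptive Neighborhood Selection in Separable Search

Claude

*Autonomous unpublished manuscript*

Anytime solvers for Multi-Agent Path Finding (MAPF) improve a solution by repeatedly calling one of $K$ destroy heuristics, often chosen by a bandit policy. Dynamic regret bounds for such policies compare each call with the best call from the same solution. They do not compare the run with the optimal state-dependent policy. We make this comparison for *separable* searches, in which the cost is a sum of non-increasing components and one call gains at most one unit. Each heuristic reduces each component at an unknown relative rate that is fixed up to a constant factor, and the heuristics may overlap arbitrarily. We give an anytime policy that sees only the rewards of a single run. For every $T$, it comes within $O(K\ln T)$ of the optimal expected cost for $T$ calls after $O(T\ln\min\{K,\ln T\})$ calls. For $K\le\exp(\sqrt{\ln T})$, no reward-based policy has a slowdown of smaller order. When the rates are exactly constant and $K$ is fixed as $T$ grows, the optimal slowdown lies between the harmonic number $H_K$ and $(1+o(1))\ln K$. In that regime, every policy with sublinear dynamic regret has slowdown at least $K$, while a roulette wheel supplied with exact mean rewards has slowdown $\Theta(\sqrt K)$. All lower bounds hold on grid MAPF instances with two-agent neighborhoods.

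## 1 Introduction

MAPF asks for collision-free paths for a team of agents on a graph (Stern et al. 2019). Large instances are commonly solved by Adaptive Large Neighborhood Search (ALNS). The solver starts from a feasible solution, lets a destroy heuristic pick a few agents, replans their paths, and keeps any improvement (Li et al. 2021). The heuristic is chosen by a roulette wheel (Ropke and Pisinger 2006) or by a bandit policy (Phan et al. 2024). Sow et al. (2026) observed that the rewards of the heuristics decay during a run and that their ranking changes. Their solver DyMAB therefore treats selection as a non-stationary bandit problem and aims at small dynamic regret.

However, the solver itself causes this non-stationarity. A delay removed by one heuristic is no longer available to the others, so different policies face different rewards. What matters to a user is how soon a given solution quality is reached, compared with the best possible use of the same heuristics. Sow et al. note that their analysis does not cover the optimal state-dependent policy, and they leave that comparison open.

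We resolve it for separable searches (Definition 3), a model in which decaying rewards and changing rankings arise from the search itself. We measure the *slowdown*: the factor by which a learner's number of calls must exceed that of the optimal policy to reach the same cost, up to a small additive term. Our contributions are:

1. Two anytime policies, Compound and Descend, that use only observed rewards. Run in alternation, they have slowdown $O(\ln\min\{K,\ln T\})$ with additive term $O(K\ln T)$ (Corollary 5).
2. A matching lower bound for all reward-based policies when $K\le\exp(\sqrt{\ln T})$. For constant rates and $T\to\infty$, the bounds also match in the leading constant as $K$ grows (Theorem 6).
3. A separation between the two selection principles in current use, again for constant rates and $T\to\infty$. Sublinear dynamic regret forces slowdown at least $K$, which blind round robin already achieves. An idealized roulette wheel has slowdown $\Theta(\sqrt K)$, and no continuous function of the current reward shares has a smaller order (Theorems 8 and 9).

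Section 2 reviews related work, and Section 3 fixes the performance measures. Section 4 presents the model and the two policies. Section 5 contains the theorems and their proofs. Section 6 discusses limitations and open questions.

## 2 Related Work

Non-stationary bandit algorithms control dynamic regret when the means have few breakpoints (Garivier and Moulines 2008) or small total variation (Besbes et al. 2014). When actions affect later rewards, such bounds need not control the loss against another policy (Arora et al. 2012). Seznec et al. (2020) show that this loss can be linear for every learner when rewards decay with both time and use. Genalti et al. (2026) prove a related impossibility when arms trigger each other's decay through a general graph. We allow the learner extra calls and determine how many it needs. For hyper-heuristics, near-optimal selection has been proved on particular benchmark functions (Lissovoi et al. 2020).

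The closest model is optimal discovery (Bubeck et al. 2013), where each arm samples items from a fixed distribution and only new items are rewarded. Their guarantees require disjoint supports, in which case the greedy policy is optimal. They also show by example that overlap destroys this optimality. Discovery is a separable search, so our upper bounds apply to it with arbitrary overlap. Our general lower bound does not, because their learner also sees the sampled items. For coverage objectives with known means, the standard greedy analysis gives a slowdown of order $\ln T$ (cf. Wolsey 1982; Streeter and Golovin 2008), and round robin gives $K$. Our bound is the logarithm of the smaller of the two.

Several ingredients come from elsewhere. Our rate assumption is a componentwise form of multiplicative drift (Doerr et al. 2012). Multiplicative growth with uniform seeding, and lower bounds from nested sets, are standard in online covering (Alon et al. 2009; Buchbinder and Naor 2009). There the constraints are given to the algorithm. Here they must be extracted from noisy rewards in the upper bound, and hidden in the noise in the lower bound. Descend uses the decreasing thresholds of Badanidiyuru and Vondrák (2014) with a different analysis.

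## 3 Background

### 3.1 Problem Formalization

We use the standard MAPF model. Agents move along an edge or wait at each step, avoid vertex and edge conflicts, and remain at their goals. An agent's delay is its final arrival time minus its shortest-path distance. The cost of a solution is the Sum of Delays (SOD).

**Definition 1 (Search process).** *There are $K\ge2$ heuristics. Let $C_t$ be the cost after $t$ calls, and let $\mathcal F_t$ be the complete history of the solver. At call $t+1$, a policy selects a heuristic $i_{t+1}$ and receives the reward $C_t-C_{t+1}\in[0,1]$. The mean reward of heuristic $i$ is*
$$\mu_i(t)=\mathbb E[C_t-C_{t+1}\mid\mathcal F_t,\ i_{t+1}=i].$$

Thus costs are measured in units of the largest possible gain of one call, and a rejected repair has reward zero. For real $u$ we write $C_u=C_{\lfloor u\rfloor}$. The vector $n(t)\in\mathbb N^K$ counts the calls of each heuristic, and $|y|$ denotes the $\ell_1$ norm. The Area Under the Curve is $\mathrm{AUC}(T)=\sum_{t=0}^{T-1}C_t$.

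### 3.2 Dynamic Regret and Slowdown

A *reward-based* policy sees only its own choices and rewards. An *informed* policy knows the process and sees $\mathcal F_t$. Both may randomize. The value of the optimal state-dependent policy, $\mathrm{OPT}(T)$, is the infimum of $\mathbb E\,C_T$ over informed policies. Since rewards are at most one, every run satisfies
$$C_t\le C_0\le\mathrm{OPT}(T)+T.\tag{1}$$

The dynamic regret of a policy is evaluated along its own trajectory:
$$R_T=\mathbb E\sum_{t=0}^{T-1}\Big(\max_i\mu_i(t)-\mu_{i_{t+1}}(t)\Big).$$

**Definition 2 (Slowdown).** *A policy has slowdown $\rho$ with additive term $q$ at budget $T$ if $\mathbb E\,C_{\rho T}\le\mathrm{OPT}(T)+q$.*

## 4 Neighborhood Selection for Separable Search

### 4.1 Problem Definition

Some structure is necessary, since otherwise a wrong first call could trap the learner in a bad local optimum.

**Definition 3 (Separable search).** *Let $\kappa\ge1$. A search process is $\kappa$-separable if $C_t=\sum_jZ_j(t)$ for finitely many adapted, non-negative, non-increasing components with deterministic initial values, and there are constants $\lambda_{ij}\ge0$ such that*
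$$\lambda_{ij}Z_j(t)\le\mathbb E[Z_j(t)-Z_j(t+1)\mid\mathcal F_t,\ i_{t+1}=i]\le\kappa\lambda_{ij}Z_j(t).\tag{2}$$

A component may be the removable delay of a group of agents. Unavoidable delay forms a component with zero rates. One call may improve many components, partially and with arbitrary correlations. Within the factor $\kappa$, the rates may depend on the entire history. The learner knows neither the decomposition, nor the rates, nor $\kappa$.

Write $\lambda_j=(\lambda_{ij})_{i\le K}$ and define
$$g(t)=\sum_jZ_j(t)\lambda_j,\qquad F(y)=\sum_jZ_j(0)\,e^{-\langle\lambda_j,y\rangle}\quad(y\in\mathbb R^K_{\ge0}).$$
Each $g_i(t)$ is non-increasing in $t$, and $g_i\le\mu_i\le\min\{1,\kappa g_i\}$.

For fixed $K$, the *asymptotic slowdown* of a policy is the infimum of all $\rho$ such that it has slowdown $\rho$ with additive term $T^{o(1)}$ as $T\to\infty$, uniformly over $1$-separable processes.

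### 4.2 Separable MAPF Instances

A *room* is a grid $\{1,2,3\}\times\{1,2\}$ surrounded by obstacles. One agent travels from $(2,2)$ to $(2,1)$, and a second from $(1,1)$ to $(3,1)$. Their unique shortest paths meet at time one, so the SOD is at least one. The value one is attained if the first agent waits once. Prioritized planning in the stated order instead sends the second agent around the first, for an SOD of two.

A *room instance* has $N_j$ such suboptimally planned rooms of class $j$, for $j=1,\dots,m$, and one room that is already optimal. Heuristic $i$ picks a single room. It picks each room of class $j$ with probability $\lambda_{ij}$, where $\sum_jN_j\lambda_{ij}\le1$, and otherwise picks the optimal room. The two agents in the chosen room are then replanned optimally.

If $Z_j(t)$ counts the unrepaired rooms of class $j$, the SOD is $C_{\min}+\sum_jZ_j(t)$ for a constant $C_{\min}$. The process is therefore $1$-separable.

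### 4.3 Solvers

#### 4.3.1 Compound Solver

Compound (Algorithm 1) keeps a budget $b_k$ of calls for each heuristic and a clock $S$. Each round probes a random heuristic (line 4). A reward multiplies that heuristic's budget (line 5), every heuristic receives a small uniform allowance (line 6), and the budgets are spent (line 7). The same reward thus earns more calls for a heuristic that has been used heavily in the past.

**Algorithm 1: Compound**, with parameter $\theta\in(0,1/10]$

1. $S\leftarrow0$; $b_k\leftarrow0$ for all $k$
2. **repeat**
3. &emsp; $\eta\leftarrow\theta^2/\ln(S+3)$
4. &emsp; draw $i$ uniformly, call it once (the *probe*), and observe the reward $r$
5. &emsp; $\Delta\leftarrow1+\eta rb_i$; $b_i\leftarrow(1+\eta r)b_i$
6. &emsp; $S\leftarrow S+\Delta$; $b_k\leftarrow b_k+\theta\Delta/K$ for all $k$
7. &emsp; call each $k$ until its total number of calls from this line is $\lfloor b_k\rfloor$
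8. **until** interrupted

#### 4.3.2 Descend Solver

Descend (Algorithm 2) restarts in epochs of doubling length, keeping the current solution (line 1). At level $\ell$, it uses each heuristic for as long as its average reward per call is at least $2^{-\ell}$ (lines 3–5).

**Algorithm 2: Descend**

1. **for** epochs $p=1,2,\dots$, each cut off after $2^p$ calls, with $a\leftarrow2p$
2. &emsp; **for** levels $\ell=1,2,\dots$
3. &emsp;&emsp; **for** $i=1,\dots,K$
4. &emsp;&emsp;&emsp; **repeat** make a *block* of $a2^\ell$ calls of $i$
5. &emsp;&emsp;&emsp; **until** the total reward of the block is less than $a$

## 5 Theoretical Analysis

For $\theta\in(0,1]$, put $\alpha=1/(1+\theta)$. If $W\in[0,1]$ is random, then $e^{sW}\le1+(e^s-1)W$ gives
$$\mathbb E\,e^{\theta W}\le e^{\theta(1+\theta)\mathbb EW},\qquad\mathbb E\,e^{-\theta W}\le e^{-\theta\alpha\mathbb EW}.\tag{3}$$
Let $W_k\in[0,w]$ be adapted, with conditional means $\bar W_k$. By (3) and Ville's maximal inequality, each of the following holds for all partial sums with probability at least $1-1/T$:
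$$\sum W_k\le(1+\theta)\sum\bar W_k+\frac{w\ln T}\theta,\qquad\sum\bar W_k\le(1+\theta)\Big(\sum W_k+\frac{w\ln T}\theta\Big).\tag{4}$$

When we analyze a single call, $D_j=Z_j(t)-Z_j(t+1)$ denotes the drop of component $j$, and expectations are conditional on $\mathcal F_t$ and the chosen heuristic $i$. Note that $\sum_jD_j\le1$.

### 5.1 Structure of Separable Search

The first lemma replaces the optimal policy by a fixed allocation of calls.

**Lemma 1 (Static benchmark).** *For every $\kappa$-separable process, integer $T\ge1$ and $\theta\in(0,1]$, there is $y\ge0$ with $|y|=\kappa(1+\theta)^2T$ and*
$$F(y)\le\mathrm{OPT}(T)+K\big(4\kappa+\ln(T+1)\big)/\theta.$$

*Proof.* Call $j$ *light* if $\kappa\lambda_{ij}\le\theta/4$ for all $i$. Since $g_i(0)\le1$, the other components have total initial value at most $4\kappa K/\theta$. Sums over $j$ in this proof range over light components.

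Let $\beta=\kappa(1+\theta)^2$. Fix an informed policy and $x\in\mathbb N^K$ with $|x|=T$, and set
$$h_j(t)=\theta e^{-\beta\langle\lambda_j,x-n(t)\rangle},\qquad X_t=\mathbf 1[n(t)\le x]\exp\Big(-\sum_jh_j(t)Z_j(t)\Big).$$

We claim that $X_t$ is a supermartingale. Only calls with $n(t+1)\le x$ need checking, and for these $h_j:=h_j(t+1)\le\theta$. By convexity,
$$e^{\sum_jD_jh_j}\le1+\sum_jD_j(e^{h_j}-1)\le1+(1+\theta)\sum_jD_jh_j.$$
With (2), this gives
$$\mathbb E X_{t+1}\le\exp\Big(-\sum_jh_jZ_j(t)(1-u_j)\Big),\qquad u_j=(1+\theta)\kappa\lambda_{ij}.$$
Lightness implies $u_j\le\theta/(1+\theta)$, and hence $1-u_j\ge e^{-(1+\theta)u_j}=e^{-\beta\lambda_{ij}}$. So $h_j(1-u_j)\ge h_j(t)$, which proves the claim.

On the event $n(T)=x$ we have $X_T\ge e^{-\theta C_T}$. Summing over the at most $(T+1)^K$ vectors $x$ and applying Jensen's inequality,
$$e^{-\theta\mathbb EC_T}\le\mathbb E\,e^{-\theta C_T}\le(T+1)^K\exp\Big(4\kappa K-\theta\min_xF(\beta x)\Big).$$
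Take $y=\beta x$ for a minimizing $x$. □

The second lemma shows that a policy which is behind the allocation $y$ has $\langle g,y\rangle>\alpha\langle g,n\rangle$. The current rewards and the learner's own past calls therefore give a covering constraint on the unknown $y$.

**Lemma 2 (Covering constraint).** *Fix a $\kappa$-separable process, $y\ge0$ and $\theta\in(0,1]$. Under any policy, with probability at least $1-1/T$, for all $t$,*
$$C_t\le F(y)+\langle g(t),y-\alpha n(t)\rangle+(\ln T)/\theta.$$

*Proof.* Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u\ge0$. This function is convex, with $\psi(u)\ge1+u$ and $\psi'=\min\{\psi,1\}$. Put
$$u_j(t)=\langle\lambda_j,\alpha n(t)-y\rangle,\qquad M_t=\sum_jZ_j(t)\,\psi(u_j(t)).$$
Then $M_0=F(y)$ and $M_t\ge C_t+\langle g(t),\alpha n(t)-y\rangle$.

A call of $i$ increases $u_j$ by $\alpha\lambda_{ij}$. Let $c_j=\psi'(u_j(t+1))$, which is determined by $\mathcal F_t$ and $i$. Convexity and $\psi\ge\psi'$ give
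$$M_{t+1}-M_t\le\alpha\sum_jc_j\lambda_{ij}Z_j(t)-W,\qquad W=\sum_jc_jD_j\in[0,1].$$
By (2), the right-hand side is at most $\alpha\mathbb EW-W$. By (3), $e^{\theta M_t}$ is a supermartingale, and Ville's inequality completes the proof. □

For example, round robin has $\alpha n(t)\ge y$ once $t\ge K(|y|/\alpha+1)$. The two lemmas and (1) show that its asymptotic slowdown is at most $K$.

### 5.2 Upper Bounds

**Theorem 3 (Slowdown of Compound).** *For every $\varepsilon>0$ there is $\theta$ such that, on every $\kappa$-separable process and for every $T\ge3$, Compound satisfies*
$$\mathbb E\,C_{\rho T}\le\mathrm{OPT}(T)+O_{\varepsilon,\kappa}(K\ln T),\qquad\rho=(1+\varepsilon)\kappa^2\ln K+O_{\varepsilon,\kappa}(1).$$
*This remains true if arbitrary extra calls are inserted and only Compound's own calls are counted.*

*Proof.* By (1) we may assume $T\ge K$. Take $y$ from Lemma 1 and let $Y=|y|$. Define
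$$\Lambda=\frac{\kappa(1+\theta)^4}{1-4\theta}\ln K+\Lambda_0.$$
For a large enough constant $\Lambda_0=\Lambda_0(\theta,\kappa)\ge\theta^{-2}$, we have
$$(1-3\theta)\Lambda>2+\kappa(1+\theta)^4\big(1+\ln(3\Lambda K/\theta)\big).\tag{5}$$
A round is *active* if it starts with $Y\le S<\Lambda Y$. In active rounds, $\eta$ lies between $\eta_-=\theta^2/\ln(\Lambda Y+3)$ and $\eta_+=\theta^2/\ln(Y+3)$.

**Step 1: Deterministic bounds.** Between rounds, $b_k\ge\theta S/K$, and $|b|$ plus the number of probes equals $(1+\theta)S$. Hence Compound has made at most $(1+\theta)S$ calls, and the next round has $\Delta\le1+2\eta S$. It follows that the first active round starts with $S\le2Y$, and the last ends with $|b|\le3\Lambda Y$.

Over the active rounds, the potential $\Phi=\sum_ky_k\ln b_k$ therefore grows by at most $Y\ln(3\Lambda K/\theta)$. A round that probes $i$ raises $\Phi$ by at least $y_i\ln(1+\eta r)\ge\alpha G$, where $G=\eta ry_i$. Summing over active rounds,
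$$\sum\Delta\ge(\Lambda-2)Y,\qquad\sum G\le(1+\theta)Y\ln(3\Lambda K/\theta).\tag{6}$$

**Step 2: Expected progress of a round.** An active round is *lagging* if, just before its probe is drawn, $\langle g,y-\alpha n\rangle\ge2K/\eta_-$. At that moment $b_k\le n_k+1$ and $g_k\le1$ for all $k$. The conditional means in a lagging round thus satisfy
$$\bar\Delta=1+\frac\eta K\langle\mu,b\rangle\le\kappa\Big(2+\frac\eta K\langle g,n\rangle\Big),\qquad\bar G\ge\frac\eta K\langle g,y\rangle\ge\alpha\Big(2+\frac\eta K\langle g,n\rangle\Big).$$
Hence $\bar\Delta\le\kappa(1+\theta)\bar G$.

**Step 3: Some active round does not lag.** In active rounds, $\Delta\le1+2\eta_+\Lambda Y$ and $G\le\eta_+Y$. Also $\eta_+\ln T\le\theta^2$ and $\ln T\le\theta^2\Lambda Y$. Apply (4) to the lagging rounds. With probability at least $1-2/T$, their sums satisfy
$$\sum\Delta\le(1+\theta)\sum\bar\Delta+3\theta\Lambda Y\le\kappa(1+\theta)^3\Big(\sum G+\theta Y\Big)+3\theta\Lambda Y.$$
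If every active round were lagging, this inequality and (6) would contradict (5).

**Step 4: Conclusion.** By Step 3 and Lemma 2, with probability at least $1-3/T$ the cost just before some active probe is at most
$$F(y)+2K/\eta_-+(\ln T)/\theta\le\mathrm{OPT}(T)+O_{\theta,\kappa}(K\ln T).$$
By then, Compound has made at most $(1+\theta)\Lambda Y=\kappa(1+\theta)^3\Lambda T$ calls. By (1), the failure event adds at most $3$ to the expected cost. Choose $\theta$ with $(1+\theta)^7/(1-4\theta)\le1+\varepsilon$.

Inserted calls preserve $b_k\le n_k+1$, and Lemma 2 holds for every policy, so they do not affect the argument. □

**Theorem 4 (Slowdown of Descend).** *On every $\kappa$-separable process and for every $T\ge3$, Descend satisfies*
$$\mathbb E\,C_{\rho T}\le\mathrm{OPT}(T)+O_\kappa(K\ln T),\qquad\rho=O_\kappa(\ln\ln T).$$
*This remains true if arbitrary extra calls are inserted and only Descend's own calls are counted.*

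*Proof.* Take $y$ from Lemma 1 with $\theta=1$, so that $Y=|y|=4\kappa T$. Let $N^*=Y(44+12\ln\log_2(8Y))$, and consider the first epoch whose length $N=2^p$ exceeds $N^*$. It ends within $4N^*$ calls of Descend, and $a=2p=O_\kappa(\ln T)$. By Lemma 1 and (1), it suffices to show that this epoch ends with cost at most $F(y)+aK$ with probability at least $1-1/T$.

**Step 1: Levels bound the rates.** Suppose that $g_i>4\cdot2^{-\ell}$ at the end of a complete level-$\ell$ block of heuristic $i$. Since $g_i$ is non-increasing, the conditional mean rewards in that block sum to at least $4a$. By (3) with $\theta=1$, the probability that this happens while the block earns less than $a$ is at most $e^{-a}\le N^{-2}$.

There are at most $N$ blocks. So, with probability at least $1-1/T$, we have $\max_ig_i\le8\cdot2^{-\ell}$ from the start of each level $\ell$ onward. (For $\ell=1$ this is trivial.) We work on this event. Writing $\omega_j=\langle\lambda_j,y\rangle$, throughout level $\ell$ we have
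$$\sum_j\omega_jZ_j(t)=\langle g(t),y\rangle\le\Gamma_\ell:=8Y2^{-\ell}.\tag{7}$$

**Step 2: Credit from slow components.** Define the non-decreasing quantity $A(t)=\sum_j(Z_j(0)-Z_j(t))e^{-\omega_j}$. Then
$$C_t-F(y)=\sum_jZ_j(t)(1-e^{-\omega_j})-A(t)\le\langle g(t),y\rangle-A(t).$$
Suppose that the epoch ends in level $L$ with cost above $F(y)+aK$. Then $\Gamma_L>aK$, and $A(t)<\Gamma_L$ throughout the epoch. In particular, $L\le\log_2(8Y)$.

**Step 3: The drop in one level.** Let $d_\ell$ be the decrease of the cost during level $\ell$, and let $A_\ell$ be the increase of $A$. Put $s=L-\ell+1$.

By (7), the components with $\omega_j\ge s\ln2$ have total value at most $\Gamma_\ell/(s\ln2)$. The other components have $e^{-\omega_j}\ge2^{-s}$, so together they drop by at most $2^sA_\ell=2\Gamma_\ell A_\ell/\Gamma_L$. Hence
$$\sum_{\ell=1}^L\frac{d_\ell}{\Gamma_\ell}\le\frac{1+\ln L}{\ln2}+2.$$

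**Step 4: Counting calls.** Complete level-$\ell$ blocks that earn at least $a$ use at most $2^\ell d_\ell=8Yd_\ell/\Gamma_\ell$ calls. Each level has at most $K$ other blocks, and over all levels these use at most $2aK2^L<16Y$ calls. In total, $N\le Y(44+12\ln L)\le N^*$, a contradiction. □

**Corollary 5 (Anytime guarantee).** *Alternate single calls of Compound and Descend. On every $\kappa$-separable process and for every $T\ge3$, there is an integer $\rho=O_\kappa(\ln\min\{K,\ln T\})$ such that*
$$\mathbb E\,C_{\rho T}\le\mathrm{OPT}(T)+O_\kappa(K\ln T).$$
*Moreover, for every informed policy $\pi$,*
$$\frac{\mathbb E\,\mathrm{AUC}(\rho T)}{\rho T}\le\frac{\mathbb E\,\mathrm{AUC}^\pi(T)}T+O_\kappa(K\ln T).$$

*Proof.* Apply Theorem 3 with $\varepsilon=1$ and Theorem 4. Let $\rho$ be twice the ceiling of the smaller of their slowdown bounds. Both bounds are non-decreasing in the budget, so $\mathbb E\,C_{\rho t}\le\mathrm{OPT}(t)+O_\kappa(K\ln T)$ for every $t\le T$, using (1) when $t<3$. Now sum over $t$, using $\mathrm{AUC}(\rho T)\le\rho\sum_{t<T}C_{\rho t}$. □

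### 5.3 Lower Bound for Reward-Based Policies

**Theorem 6 (Optimality).** *The following hold for every reward-based policy, even one that knows $T$.*

*(a) For $K\ge2$ and $\rho<H_K=\sum_{k\le K}1/k$, there is $c=c(K,\rho)>0$ such that, for all large $T$, some room instance has $\mathbb E\,C_{\rho T}\ge\mathrm{OPT}(T)+T^c$.*

*(b) For all $T$ above an absolute constant, all $K\ge2$, and $\rho=\frac1{35}\ln\min\{K,\ln T\}$, some room instance has $\mathbb E\,C_{\rho T}\ge\mathrm{OPT}(T)+\exp\big(\tfrac13(\ln T)^{2/3}\big)$.*

*Proof.* **Step 1: The instance.** Fix integers $K\ge k_1>\dots>k_m>k_{m+1}=0$ and $N\ge2$. Let $\varepsilon\le1/2$ be the reciprocal of an integer, and let $p=4/\varepsilon$. Set $N_m=N$ and $N_j=N_{j+1}^p$. Assume that $N_1\le T^{1/3}$ and that $T$ is large.

Let $S_1=\{1,\dots,k_1\}$, and let $S_{j+1}$ be a uniformly random $k_{j+1}$-subset of $S_j$. Heuristics in $S_j$ pick each room of class $j$ with probability $\nu_j=(\ln N_j)/T$. The other heuristics never pick that class. Then $\sum_jN_j\nu_j\le1/2$. Calling one member of $S_m$ throughout shows that $\mathrm{OPT}(T)\le C_{\min}+m$.

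After call $\lfloor\rho T\rfloor$, continue the policy by round robin on $S_1$. Let $s=\lfloor(1-\varepsilon)T\rfloor$, and let $\tau_j$ be the time of the $s$-th call to $S_j$. Then
$$\tau_1\le\dots\le\tau_m\le\rho T+k_1T.$$

Calls to $S_j$ sample class $j$ independently and with the same law. Hence $Z_j(\tau_j)$ has mean $N_j(1-\nu_j)^s\ge N_j^\varepsilon/2$. The survival events of two rooms are negatively correlated, since $1-2\nu_j\le(1-\nu_j)^2$. The variance is therefore at most the mean, and Chebyshev's inequality gives
$$\mathbb P\big(Z_j(\tau_j)<N_j^\varepsilon/4\big)\le8N^{-\varepsilon}.\tag{8}$$

**Step 2: Later classes are hidden.** Fix the sets $S_1,\dots,S_m$ and an index $j<m$. Let $P$ be the law of the run. Let $Q$ be its law when the rates of all classes after $j$ are set to zero. The bound (8) for class $j$ also holds under $Q$.

For each call, record the heuristic and one of the following outcomes: no repair, a repair in a specified class $l<j$, or a repair in some unspecified class $l\ge j$. This record determines everything the policy observes. Let $U$ be $N_j$ minus the number of outcomes of the last type. Stop the record at the time $\tau$ which is the earlier of $\tau_j$ and the first time that $U<N_j^\varepsilon/4$.

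Given the record so far, a call outside $S_j$ has the same outcome law under $P$ and $Q$. Repairs in classes $l<j$ always have the same probabilities under both laws. For a call in $S_j$, the last outcome has probability $\nu_jU$ under $Q$. Under $P$ we have $Z_j\ge U$ and $\sum_{l\ge j}Z_l\le U+2N_{j+1}$, so its probability lies in $[\nu_jU,\ \nu_j(U+2N_{j+1})]$.

The outcome "no repair" has $Q$-probability at least $1/2\ge\nu_jU$. Since $N_j^\varepsilon=N_{j+1}^4$, the $\chi^2$-divergence of one call in $S_j$ is at most
$$\frac{2(2\nu_jN_{j+1})^2}{\nu_jU}\le\frac{32\nu_j}{N_{j+1}^2}.$$

There are at most $T$ such calls. Relative entropy is at most the $\chi^2$-divergence, so the chain rule bounds the relative entropy of the stopped records by $32(\ln N_j)/N_{j+1}^2\le32p/N$. By Pinsker's inequality, their total variation distance is at most $4\sqrt{p/N}$.

**Step 3: Misplaced calls.** Let $X_j\in[0,s]$ count the calls to $S_j\setminus S_{j+1}$ up to time $\tau_j$. Under $Q$ we have $U=Z_j$, so (8) gives $Q(\tau<\tau_j)\le8N^{-\varepsilon}$. Comparing the counts at time $\tau$, we obtain
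$$\mathbb E_PX_j\ge\mathbb E_QX_j-s\xi,\qquad\xi=4\sqrt{p/N}+8N^{-\varepsilon}.$$

The law $Q$ depends only on $S_1,\dots,S_j$. Averaged over $S_{j+1}$, the value $\mathbb E_QX_j$ is therefore $s(1-k_{j+1}/k_j)$. Also $X_m=s$. The variables $X_j$ count disjoint sets of calls, so on average over the instance
$$\mathbb E\,\tau_m\ge s(h-m\xi),\qquad h=\sum_{j=1}^m\Big(1-\frac{k_{j+1}}{k_j}\Big).$$

On the other hand, $\mathbb E\,\tau_m\le\rho T+k_1T\,\mathbb P(\tau_m>\rho T)$. If $\tau_m>\rho T$, then $C_{\rho T}\ge C_{\min}+Z_m(\tau_m)$. Together with (8), this shows that some instance has
$$\mathbb E\,C_{\rho T}-\mathrm{OPT}(T)\ge\frac{N^\varepsilon}{4k_1}\Big(\frac sT(h-m\xi)-\rho\Big)-m-2.\tag{9}$$

**Step 4: Choice of parameters.** For (a), take $m=K$ and $k_j=K+1-j$, so that $h=H_K$. Choose $\varepsilon$ with $(1-\varepsilon)H_K>\rho$, and let $N=\lfloor T^{1/(3p^{K-1})}\rfloor$. Then $\xi\to0$, and the right-hand side of (9) grows as a positive power of $T$.

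For (b), take $\varepsilon=1/2$, $k_j=2^{m-j}$, and
$$m=\min\Big\{\lfloor\log_2K\rfloor+1,\ \big\lfloor\tfrac13\log_8\ln T\big\rfloor\Big\},\qquad N=\big\lceil e^{(\ln T)^{2/3}}\big\rceil.$$
For large $T$ we have $N_1=N^{8^{m-1}}\le T^{1/3}$, $\rho\le m/5$, and $m,k_1\le\ln T$. Moreover, $h=(m+1)/2$, and $m\xi\to0$ uniformly in $K$. The bracket in (9) is thus eventually at least $1/5$, and the claim follows. □

If $K\le\exp(\sqrt{\ln T})$, the gap in (b) eventually exceeds every fixed power of $K\ln T$. The slowdown in Corollary 5 is therefore optimal up to a constant factor in that range.

### 5.4 Low-Regret Policies and the Roulette Wheel

The remaining lower bounds use a room instance that we call a *cascade*. It has one *hub* heuristic, disjoint and possibly empty sets $B_1,\dots,B_m$ of other heuristics, a boost $\beta\in[1,2]$, and constants $L_1>\dots>L_m\ge1$.

With $\gamma=e^{-L_1}/(4m)$, class $j$ has $N_j=\lceil\gamma Te^{L_j}/L_j\rceil$ rooms. Its rate is $L_j/T$ for the hub, $\beta L_j/T$ for members of $B_j$, and zero otherwise. These are valid probabilities for large $T$. Define
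$$x_j(t)=\frac1T\Big(n_{\rm hub}(t)+\beta\sum_{i\in B_j}n_i(t)\Big),\qquad v_j=e^{L_j(1-x_j)},\qquad V=\sum_jv_j.$$
Given $\xi\in(0,1/10)$, we say that class $j$ *leads* when $v_j\ge(1-\xi)V$. For $t\le KT$ we have $x_j\le2K$, and hence $V>e^{-2KL_m}$.

**Lemma 7 (Cascade).** *Given $K$, $m$ and $\xi$, the constants $L_j$ can be chosen so that the following hold for every policy over the first $KT$ calls, as $T\to\infty$.*

*(i) With probability $1-o(1)$, uniformly in time, $\mu_{\rm hub}=\gamma V+o(1)$ and $\mu_i=\gamma\beta v_j+o(1)$ for $i\in B_j$.*

*(ii) At most $\xi T$ hub calls are made while no class leads.*

*(iii) If class $m$ leads, then $x_j\ge1-\xi$ for all $j<m$.*

*(iv) Let $\rho\le K$. If $\min_jx_j(\lfloor\rho T\rfloor)\le1-\xi$ with probability $1-o(1)$, then $\mathbb E\,C_{\rho T}\ge\mathrm{OPT}(T)+\gamma T$ for large $T$.*

*Proof.* We choose $L_m,L_{m-1},\dots,L_1$ in this order, each sufficiently large in terms of those already chosen. In particular, we require $e^{\xi L_j}\ge3mL_j$ for all $j$, and $\xi L_j\ge L_m$ for $j<m$.

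(i) The process $Z_j(t)/\prod_{u\le t}(1-\lambda_{i_uj})$ is a martingale with $O(1)$ increments. The product equals $(1+O(1/T))e^{-L_jx_j(t)}$. By Doob's inequality, with probability $1-o(1)$,
$$L_jZ_j(t)/T=\gamma v_j(t)+o(1)\quad\text{for all $j$ and all $t\le KT$}.\tag{10}$$
This gives the stated means.

(ii) Let $\ell_j=L_j+\ln(2m/\xi)$ for $j\le m$, and let $\ell_{m+1}=-2KL_m$. Phase $j$ consists of the times with $\ell_{j+1}<\ln V\le\ell_j$. The phases cover the run, and $V$ is non-increasing.

In phase $j$, the classes after $j$ contribute at most $\xi V/2$ to $V$. If no class leads, the classes before $j$ must contribute more than $\xi V/2$, and in particular $j\ge2$. A hub call then lowers $\ln V$ by at least $\xi L_{j-1}/(4T)$ for large $T$. So phase $j$ contains at most
$$1+\frac{4T(\ell_j-\ell_{j+1})}{\xi L_{j-1}}$$
such calls. This is at most $\xi T/m$ when $L_{j-1}$ and $T$ are large enough.

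(iii) If $x_j<1-\xi$ for some $j<m$, then $v_j>e^{\xi L_j}\ge e^{L_m}\ge v_m$. So class $m$ does not lead.

(iv) Calling only the hub gives $\mathrm{OPT}(T)\le C_{\min}+m\gamma T+m$. By (10), a class with $x_j\le1-\xi$ still has at least $(3m-o(1))\gamma T$ unrepaired rooms. □

**Theorem 8 (Sublinear regret forces slowdown $K$).** *Let $K\ge2$ and $\rho<K$. There are $c>0$ and room instances $I_T$ with the following property. Every policy, even an informed one, with $R_{\lfloor\rho T\rfloor}=o(T)$ on $I_T$ has*
$$\mathbb E\,C_{\rho T}\ge\mathrm{OPT}(T)+cT$$
*for large $T$. Each suboptimal room can be repaired by at most two heuristics.*

*Proof.* Choose $\xi<1/10$ with $\rho\le K-6K\xi$. Use the cascade with hub $K$, $m=K$, $B_j=\{j\}$ for $j<K$, $B_K=\emptyset$, and $\beta=1+3\xi$.

Suppose that a class $j<K$ leads. By Lemma 7(i), a hub call then has regret at least $\gamma V(\beta(1-\xi)-1)-o(1)$, which is bounded below by a positive constant. By Markov's inequality, with probability $1-o(1)$ there are at most $\xi T$ such calls up to time $\rho T$. Together with Lemma 7(ii), the hub then receives at most $2\xi T$ calls in that period before class $K$ first leads.

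If class $K$ does not lead by time $\rho T$, then $x_K\le2\xi$ at that time. Otherwise, Lemma 7(iii) shows that each of the other heuristics has received at least $(1-3\xi)T/\beta\ge(1-6\xi)T$ calls. This leaves
$$x_K\le\rho-(K-1)(1-6\xi)\le1-6\xi.$$
In both cases Lemma 7(iv) applies. □

The theorem covers the oracle that always calls a heuristic of largest current mean, since its dynamic regret is zero. More accurate tracking of the means therefore cannot remove this slowdown.

We next consider rules that use the current means and forget the history. A *share rule* selects heuristic $i$ with probability $\varphi_i(\mu/|\mu|)$, where $\varphi$ is a continuous map from the probability simplex to itself. Its choice is arbitrary when $\mu=0$. The *ideal roulette wheel* is the share rule whose map $\varphi$ is the identity.

**Theorem 9 (Share rules).** *For $K\ge4$, every share rule has asymptotic slowdown at least $\lfloor\sqrt K\rfloor/4$, already on room instances. The ideal roulette wheel has asymptotic slowdown at most $1+\sqrt K$.*

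*Proof.* **Step 1: Lower bound.** Let $s=\lfloor\sqrt K\rfloor$ and $\rho<s/4$. Choose a hub and $s+1$ disjoint sets $B_j$ of $s-1$ other heuristics uniformly at random. Let $p_j$ be the probability that $\varphi$ gives to the hub when the shares are uniform on $B_j\cup\{\mathrm{hub}\}$.

By symmetry, $\mathbb E\,p_j\le1/s$. Some choice therefore has $m\ge s/2$ sets with $p_j\le2/s$. Build a cascade on these sets with $\beta=1$.

Fix $\zeta>0$. On the event in Lemma 7(i), whenever class $j$ leads, $\mu/(\gamma V)$ is coordinatewise within $\xi+o(1)$ of the indicator of $B_j\cup\{\mathrm{hub}\}$. For small $\xi$, continuity then bounds the probability of a hub call by $2/s+\zeta$. By Azuma's inequality and Lemma 7(ii), with probability $1-o(1)$ the hub receives at most $(2/s+\zeta)\rho T+2\xi T$ of the first $\rho T$ calls.

Some set $B_j$ receives at most $2\rho T/s$ calls. For that set, $x_j\le4\rho/s+\zeta\rho+2\xi$, which is at most $1-\xi$ for small $\zeta$ and $\xi$. Lemma 7(iv) applies.

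**Step 2: Upper bound.** We use the classical distance argument for gradient descent. Here $\kappa=1$, so $\mu=g$. Take $y$ from Lemma 1, and put
$$Y=|y|,\qquad W_t=\|\alpha n(t)-y\|_2^2,\qquad t^*=\big\lceil(1+\theta)^2(1+\sqrt K)Y\big\rceil.$$
Let $\tau$ be the first time at which $\langle g,y-\alpha n\rangle\le0$. Before $\tau$,
$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]=2\alpha\big\langle g/|g|,\ \alpha n-y\big\rangle+\alpha^2\le1.$$

Up to time $t^*$, the increments of $W$ are $O_K(T)$. By Azuma's inequality, $W_{\min\{\tau,t^*\}}\le Y^2+o(T^2)$ with probability at least $1-1/T$. If also $\tau>t^*$, then
$$\alpha t^*\le Y+\sqrt{KW_{t^*}}\le(1+\sqrt K+o(1))Y,$$
which is false for large $T$. So $\tau\le t^*$ on this event.

Lemma 2 at time $\tau$, together with Lemma 1 and (1), gives $\mathbb E\,C_{t^*}\le\mathrm{OPT}(T)+O_\theta(K\ln T)$. Since $\theta$ can be arbitrarily small, the bound follows. □

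Table 1 collects the resulting bounds. Its last row combines Theorems 3 and 6(a), with $o(1)$ referring to $K\to\infty$.

**Table 1.** Asymptotic slowdown on $1$-separable processes.

| Policy | Asymptotic slowdown |
|---|---|
| Round robin | at most $K$ |
| Any policy with sublinear dynamic regret | at least $K$ |
| Any share rule ($K\ge4$) | at least $\lfloor\sqrt K\rfloor/4$ |
| Ideal roulette wheel | at most $1+\sqrt K$ |
| Best reward-based policy | between $H_K$ and $(1+o(1))\ln K$ |

## 6 Conclusion

In a separable search, the rewards of a single run suffice to compete with the optimal state-dependent policy at every budget. With additive term $O(K\ln T)$, the necessary and sufficient slowdown has order $\ln\min\{K,\ln T\}$ when $K\le\exp(\sqrt{\ln T})$. For a large fixed pool and growing budgets, the optimal slowdown is incompatible with sublinear dynamic regret. Compound attains it by weighting each reward by the past use of its heuristic. Both of our upper bounds tolerate inserted calls, so an existing selector such as DyMAB gains these guarantees if it gives half of its calls to our policies, at the cost of a factor of two.

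The results have three limitations. First, separability is an assumption. We do not show that benchmark instances satisfy it with small $\kappa$, and heuristics that concentrate on the currently most delayed agents may need a large $\kappa$. Second, we count calls rather than running time, have not optimized the constants, and report no experiments. Third, the separations in Table 1 require very large budgets. They limit what a regret bound can certify, while Theorem 4 shows that a suitable nearly greedy rule loses only a factor $O(\ln\ln T)$.

It remains open to determine the optimal dependence on $\kappa$, the optimal slowdown when $K$ is polynomial in $T$, and what can be guaranteed when one repair enables another.
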